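# LP DECODING ATTAINS THE SHANNON REDUNDANCY OF THE BINARY SYMMETRIC CHANNEL IN THE HIGH-RATE LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to first order, how many parity checks the linear programming (LP) decoder of Feldman, Wainwright and Karger needs to correct $k$ random errors among $n$ bits, when $k\to\infty$ and $k=o(n)$. The answer is the counting bound, $(1+o(1))k\log_2(n/k)$. Matrices attaining it can be built deterministically in polynomial time, and the decoder is not modified. We also obtain explicit LDPC codes that are reliable under LP decoding on the binary symmetric channel, with a redundancy whose ratio to Shannon's minimum tends to one as the crossover probability tends to zero. Over the reals, our zero-one matrices let basis pursuit recover all signals on almost every support from about $1.44\,k\ln(n/k)$ measurements, where Gaussian matrices need about $2k\ln(n/k)$. The results are asymptotic, and the constants are not practical.

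## 1. INTRODUCTION

Let $\mathbf H$ be an $m\times n$ zero-one matrix, and suppose that a vector $\mathbf x$ with $k$ nonzero entries in random positions must be found from

$$\mathbf H\cdot\mathbf x=\mathbf y .$$

Over $\mathbb F_2$ this is syndrome decoding, and its standard relaxation is the LP decoder of Feldman *et al.* [1]. Over $\mathbb R$ it is compressed sensing, and its standard relaxation is basis pursuit [2]. Dimakis *et al.* [3] showed that whenever the first program corrects an error pattern, the second recovers every real signal supported on that pattern.

Saber Tehrani, Dimakis and Caire [4] combined this connection with the analysis of Arora *et al.* [5]. They obtained deterministic matrices with $\Theta(k\log(n/k))$ rows from regular graphs of large girth. Evaluated numerically for small $k/n$, their criterion asks for about $18\,k\ln(n/k)$ rows. Girth is also available only in part of the range. With column weight $d_\ell$, excluding four-cycles forces $n\binom{d_\ell}{2}\le\binom m2$, which for their degrees means $k=\Omega(\sqrt n)$.

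Counting syndromes shows that any binary decoder needs about $\log_2\binom nk\approx1.44\,k\ln(n/k)$ rows. We ask whether the LP relaxation must lose a constant factor against this bound.

The known results suggest a loss. The guarantees of [5–7] stay well away from capacity, and regular codes obey the upper bounds of Vontobel and Koetter [8]. For the code families studied in [9, 10], neither spatial coupling nor redundant checks improve the LP threshold. Feldman and Stein [11] do reach capacity, but with a stronger program that uses the exact convex hulls of large component codes. Jian *et al.* [12] reach the optimal redundancy at high rate with an iterative decoder. On the real side, Gaussian matrices need about $2k\ln(n/k)$ rows for small $k/n$ [13]. Chen *et al.* [14] recently proved that many deterministic matrices match the Gaussian threshold for random signs and linear sparsity.

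We show that, to first order, the original LP decoder loses nothing.

### 1.1. Our contribution

The fundamental cone property $\mathrm{FCP}(\mathcal S,C)$ is recalled in Section 2. For $C=1$ it implies that the LP decoder corrects the error pattern $\mathcal S$. For $C>1$ it also makes basis pursuit stable.

**Theorem 1.** *There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$, $k\ge2^{r^4}$ and $n\ge2^{r^{12}}k$ be integers. One can construct, deterministically and in time polynomial in $n$, an $m\times n$ zero-one matrix $\mathbf H$ with*

$$m\le(1+7/r)\,k\log_2(n/k)$$

*that has $\mathrm{FCP}(\mathcal S,1+2^{-r^3})$ for all but a fraction $\exp(-k^{1/6})$ of the sets $\mathcal S$ of size $k$.*

If $k\to\infty$ and $k=o(n)$, we may let $r$ grow slowly, and then $m=(1+o(1))\log_2\binom nk$. At a fixed noise level, the weights can be kept bounded and the error probability made exponentially small. Let $h$ denote the binary entropy function.

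**Theorem 2.** *For every sufficiently small $p>0$ there is a family of binary codes, constructible in deterministic polynomial time for all large lengths $n$, with rate at least*

$$1-\Big(1+O\big(\log^{-1/12}(1/p)\big)\Big)h(p).$$

*Their parity-check matrices have row and column weights bounded in terms of $p$. On the binary symmetric channel with crossover probability $p$, LP decoding fails with probability at most $e^{-cn}$, where $c=c(p)>0$.*

Theorem 1 and the connection of [3] give the following.

**Corollary 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, whenever $k$ and $n/k$ exceed $C_\epsilon$, one can construct in deterministic polynomial time a zero-one matrix with at most $(1+\epsilon)k\log_2(n/k)$ rows and the following property. For all but a fraction $\exp(-k^{1/6})$ of the sets $\mathcal S$ of size $k$, and for every $\mathbf x\in\mathbb R^n$, each basis pursuit solution $\hat{\mathbf x}$ satisfies*

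$$\|\hat{\mathbf x}-\mathbf x\|_1\le C_\epsilon\|\mathbf x_{\overline{\mathcal S}}\|_1 .$$

Section 4 shows that the leading constant in Theorem 1 is optimal, that the margin $C-1$ must shrink as that constant is approached, and that matrices with equal row weights cannot attain it.

Note that this optimality concerns LP decoding and the fundamental cone property. We do not claim it for basis pursuit with arbitrary real matrices, where exact recovery can need fewer rows if $n$ is very large compared with $k$ [15]. Nor do we claim to reach capacity at a fixed $p$.

The construction separates two tasks. A negligible number of rows brings the linear program to a tie: no pseudo-codeword has negative cost, and those of zero cost live in the small buckets of coordinates that contain the errors. The remaining rows only have to break this tie. They may therefore enter the proof with geometrically decreasing weights, which lets a single linear program imitate successive decoding. Rare failures are handled by a third, negligible, set of rows.

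Several ingredients are borrowed. Isolating entries in buckets and identifying them by bit tests is standard in sparse recovery [16]. The ordering of the buckets is a form of spatial coupling [17], close in spirit to its use in group testing [18]. The polynomial designs go back to Kautz and Singleton [19], and the treatment of rare failures scale by scale is in the style of Gács [20]. What we add is the tie-breaking argument that makes these devices work within the unmodified relaxation.

## 2. BACKGROUND AND PRELIMINARIES

We first recall the two linear programs and the connection between them. We then state two auxiliary lemmas. Each row of $\mathbf H$ is identified with its support, and we write $w(X)=\sum_{i\in X}w_i$.

### 2.1. Channel coding preliminaries

For a row $R$, consider the convex hull of the binary vectors that have even weight on $R$. The fundamental polytope $\mathcal P(\mathbf H)$ is the intersection of these hulls over all rows. The LP decoder minimizes the log-likelihood cost over $\mathcal P(\mathbf H)$, which can be done in polynomial time for any row weights [1].

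The cone generated by $\mathcal P(\mathbf H)$ is the fundamental cone $\mathcal K(\mathbf H)$. It consists of the vectors $\mathbf w\ge\mathbf 0$ such that

$$w_i\le w(R\setminus\{i\})\qquad\text{for every row }R\text{ and every }i\in R;\tag{1}$$

see [3]. Appending rows can only make the cone smaller.

**Definition 1.** *For $C\ge1$, the matrix $\mathbf H$ has $\mathrm{FCP}(\mathcal S,C)$ if $C\,w(\mathcal S)<w(\overline{\mathcal S})$ for every nonzero $\mathbf w\in\mathcal K(\mathbf H)$.*

The property passes from $\mathcal S$ to its subsets.

**Lemma 1** ([1, 3]). *Suppose a binary symmetric channel with $p<1/2$ flips exactly the bits in $\mathcal S$. If $\mathbf H$ has $\mathrm{FCP}(\mathcal S,1)$, then the transmitted codeword is the unique optimum of the LP decoder.*

### 2.2. The connection to compressed sensing

Basis pursuit returns a minimizer $\hat{\mathbf x}$ of $\|\mathbf x'\|_1$ subject to $\mathbf H\mathbf x'=\mathbf H\mathbf x$ over $\mathbb R$.

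**Lemma 2** ([3]). *If $\mathbf H$ has $\mathrm{FCP}(\mathcal S,C)$ with $C>1$, then for every $\mathbf x$,*

$$\|\hat{\mathbf x}-\mathbf x\|_1\le2\,\frac{C+1}{C-1}\,\|\mathbf x_{\overline{\mathcal S}}\|_1 .$$

*Proof:* Put $w_i=|\hat x_i-x_i|$. The triangle inequality gives (1), so $w(\overline{\mathcal S})-w(\mathcal S)\ge\frac{C-1}{C+1}\|\mathbf w\|_1$. The left side is at most $2\|\mathbf x_{\overline{\mathcal S}}\|_1$ because $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$. ∎

Thus Corollary 1 follows from Theorem 1.

### 2.3. Two auxiliary lemmas

**Lemma 3** (Gavinsky *et al.* [21]). *Let $Y$ be a sum of at most $N$ indicator functions of independent random variables. Suppose each variable influences at most $\lambda$ of the indicators. Then, for $z>0$, each of the events $Y\ge\mathbb EY+z$ and $Y\le\mathbb EY-z$ has probability at most $\exp(-2z^2/(\lambda N))$.*

The next lemma is a simple version of the derandomized code construction of Porat and Rothschild [22].

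**Lemma 4.** *Given integers $N,Q\ge2$, one can construct in time polynomial in $N$ and $Q$ a zero-one matrix with $N$ columns and $4Q^2\lceil3\ln N\rceil$ rows, such that every $\mathbf w$ in its fundamental cone satisfies $w_i\le\|\mathbf w\|_1/Q$ for all $i$.*

*Proof:* Let $\omega=Q\lceil3\ln N\rceil$. We choose $N$ words of length $\omega$ over an alphabet of size $4Q$, one after another. For a uniformly random new word, the sum over earlier words of $2^{\text{number of agreements}}$ has expectation at most $Ne^{\omega/(4Q)}\le2^{\omega/Q}$. Fix its letters one at a time without increasing the conditional expectation. The resulting word agrees with each earlier word in at most $\omega/Q$ positions.

Take one column for each word and one row for each pair of a position and a letter. Summing (1) over the $\omega$ rows through $i$ gives $\omega w_i\le(\omega/Q)\|\mathbf w\|_1$. ∎

## 3. ACHIEVABILITY

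Throughout this section $r$ is a sufficiently large integer, all implied constants are absolute, and

$$L=\log_2(1/p)\ge r^{12},\qquad K=2^{r^3}.$$

The set $\mathcal S$ contains each coordinate independently with probability $p$, and its elements are called errors. We first build and analyze one block of coordinates, and then join many blocks.

### 3.1. Construction of a block

Set

$$T=r^2,\qquad\lambda=r^3,\qquad D=r^9,$$

and let $q$ be the power of two with $2r^{11}\le q<4r^{11}$.

**Buckets and cells.** Fix distinct $\alpha_1,\dots,\alpha_T\in\mathbb F_q$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $\lambda$ whose coefficient of degree $\lambda$ is $\alpha_t$, create a *bucket* $B_f$ of *type* $t$. It consists of the coordinates $(f,z)$ with $1\le z\le b$, where

$$b=\left\lfloor\frac1{rpq^{\lambda-1}}\right\rfloor .$$

Since $rq^{\lambda-1}=2^{O(r^3\log r)}$, we have $r\le b\le2^L$. The *block* is the union of these $Tq^\lambda$ buckets.

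For $a,v\in\mathbb F_q$, the *cell* $\Gamma(t,a,v)$ is the union of the buckets $B_f$ of type $t$ with $f(a)=v$. It contains $q^{\lambda-1}$ buckets. The expected numbers of errors in a cell and in the block are, respectively,

$$\kappa=pbq^{\lambda-1}\in\Big[\frac1{r+1},\frac1r\Big],\qquad k_0=\kappa qT\le4r^{12}.\tag{2}$$

**Evaluation points.** Choose $\mathcal A\subseteq\mathbb F_q$ with $|\mathcal A|=(T-1+r)D\le2r^2D$. Give each $a\in\mathcal A$ a *cutoff* $\tau(a)\in\{1,\dots,T\}$, using each value below $T$ exactly $D$ times and the value $T$ exactly $rD$ times. Also fix a set $\mathcal A_0\subseteq\mathbb F_q$ of $D$ points.

**Labels inside a bucket.** Let $s=\lceil L/((r-3)D)\rceil$, so that $s\ge r^2$ and $2^s\ge|\mathcal A|$. Take a Reed–Solomon code over $\mathbb F_{2^s}$ of dimension $(r-3)D$, with positions indexed by $\mathcal A$. It has at least $2^L\ge b$ words, so we may assign a distinct word $(\psi_a(z))_{a\in\mathcal A}$ to each $z\le b$. Two such words differ in at least $D$ of any $(r-2)D$ positions.

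Let $\ell$ be the least even integer with $\ell\ge(1+1/r)s$. To each $\xi\in\mathbb F_{2^s}$ assign a set $\phi(\xi)\subset\{1,\dots,\ell\}$ of size $\ell/2$ such that

$$|\phi(\xi)\setminus\phi(\xi')|\ge\ell/r^2\qquad(\xi\ne\xi').\tag{3}$$

Greedy selection yields at least $2^{\ell(1-h(2/r^2))}/(\ell+1)$ such sets in time $2^{O(\ell)}$. This number is at least $2^s$, because $1-s/\ell\ge1/(r+1)$, while $h(2/r^2)$ and $\ell^{-1}\log_2(\ell+1)$ are both $O(r^{-2}\log r)$.

**Rows.** The block has two kinds of rows.

- The *locating rows* are the cells $\Gamma(t,a,v)$ with $1\le t\le T$, $a\in\mathcal A_0$ and $v\in\mathbb F_q$.
- The *identifying rows* are indexed by $a\in\mathcal A$, $v\in\mathbb F_q$ and $1\le e\le\ell$:

$$R(a,v,e)=\{(f,z):\ \mathrm{type}(f)\le\tau(a),\ f(a)=v,\ e\in\phi(\psi_a(z))\}.$$

Their total number is $m_0=qTD+q|\mathcal A|\ell$. From (2) and $rD\le L/r^2$ we get

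$$\begin{aligned}\frac{m_0}{k_0}&\le(r+1)D+\frac{(r+1)^2}{r}D\ell\\&\le\frac{(r+1)^3}{r^2(r-3)}L+O(rD)=\Big(1+\frac6r+O(r^{-2})\Big)L.\end{aligned}\tag{4}$$

### 3.2. Performance guarantee for a block

Let $B_f$ have type $t$. A point $a\in\mathcal A$ is *useful* for $B_f$ if $\tau(a)\ge t$ and none of the cells

$$\Gamma(t',a,f(a)),\qquad t\le t'\le\tau(a),$$

contains an error outside $B_f$. Errors of smaller type are allowed. We call the block *good* if the following three conditions hold.

- **(G1)** Every bucket contains at most one error.
- **(G2)** For every bucket $B$, at most $D/4$ of the $D$ locating rows containing $B$ contain an error outside $B$.
- **(G3)** Every bucket has at least $(r-2)D$ useful points.

**Lemma 5.** *The block is good with probability at least $1-K^{-20}$.*

*Proof:* Condition (G1) fails with probability at most

$$Tq^\lambda(bp)^2=T\kappa^2q^{2-\lambda}\le q^{2-\lambda}.$$

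Fix a bucket $B_f$ of type $t$. The counts in (G2) and (G3) are sums of indicators indexed by points $a$. The indicator of $a$ depends only on the buckets $B_g$ with $g\ne f$ and $g(a)=f(a)$. Since $g-f$ has at most $\lambda$ roots, Lemma 3 applies to both sums.

The count in (G2) has mean at most $\kappa D\le D/8$. It therefore exceeds $D/4$ with probability at most $\exp(-D/(32\lambda))=\exp(-r^6/32)$.

For (G3), put $\sigma=1-1/r$. Any subset of a cell is free of errors with probability at least $1-\kappa\ge\sigma$, and cells of different types are disjoint. Hence the expected number of useful points is at least

$$D\sum_{\tau=t}^{T-1}\sigma^{\tau-t+1}+rD\,\sigma^{T-t+1}=rD\sigma=(r-1)D .$$

The count falls below $(r-2)D$ with probability at most $\exp(-2D^2/(\lambda|\mathcal A|))\le\exp(-r^4)$.

There are $\exp(O(r^3\log r))$ buckets, and $q^{2-\lambda}=\exp(-\Omega(r^3\log r))$. A union bound completes the proof for large $r$. ∎

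The next lemma is the central step.

**Lemma 6.** *Let $V$ be a good block, and let $\mathbf w\ge\mathbf 0$ satisfy (1) for the rows of $V$. Then*

$$\Delta:=w(V\setminus\mathcal S)-w(V\cap\mathcal S)\ \ge\ w(V)/K .$$

*Proof:* Call a bucket *occupied* if it contains an error, and *empty* otherwise. Let $W$ be the total weight of the empty buckets. By (G1), an occupied bucket $B$ has a single error $i_B$. Put

$$c_B=w(B\setminus\{i_B\})-w_{i_B},\qquad\text{so that}\qquad\Delta=W+\sum_Bc_B .$$

All sums over $B$ run over occupied buckets. We write $c_B^+$ and $c_B^-$ for the positive and negative parts of $c_B$.

*Step 1: the locating rows.* By (G2), an occupied bucket $B$ lies in at least $3D/4$ locating rows $\Gamma$ that contain no other error. For each of them, (1) at $i_B$ gives $c_B^-\le w(\Gamma\setminus B)$, and $\Gamma\setminus B$ is a union of empty buckets.

Each such row is used by only one $B$. By (G2) again, an empty bucket lies in at most $D/4$ locating rows that contain an error. Summing gives $\frac{3D}4\sum_Bc_B^-\le\frac D4W$. Thus $\sum_Bc_B^-\le W/3$ and $\Delta\ge\frac23W+\sum_Bc_B^+$. In particular,

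$$\Delta\ge0,\qquad W\le2\Delta,\qquad\sum_B|c_B|\le\Delta .\tag{5}$$

*Step 2: the identifying rows.* Let $B=B_f$ be occupied and of type $t$, with $i_B=(f,z)$. Fix a set $\mathcal A_B$ of $(r-2)D$ useful points for $B$. For $a\in\mathcal A_B$ and $e\in\phi(\psi_a(z))$, the row $R=R(a,f(a),e)$ contains $i_B$. Adding $w(B\setminus R)$ to both sides of (1) at $i_B$ gives

$$w(B\setminus R)\le c_B+w(R\setminus B).\tag{6}$$

The set $R\setminus B$ is contained in

$$\Lambda_{B,a}=\Big(\bigcup_{t'\le\tau(a)}\Gamma(t',a,f(a))\Big)\setminus B .$$

Consider another coordinate $(f,z')$ of $B$. We have $\psi_a(z')\ne\psi_a(z)$ for at least $D$ points $a\in\mathcal A_B$. By (3), this coordinate lies outside at least $D\ell/r^2$ of the rows just considered. Summing (6) over all these rows gives

$$\frac{D\ell}{r^2}\,w(B\setminus\{i_B\})\le\frac\ell2\Big(rD\,|c_B|+\sum_{a\in\mathcal A_B}w(\Lambda_{B,a})\Big).$$

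Since $w(B)=2w(B\setminus\{i_B\})-c_B$, we obtain

$$w(B)\le(r^3+1)|c_B|+\frac{r^2}D\sum_{a\in\mathcal A_B}w(\Lambda_{B,a}).\tag{7}$$

*Step 3: induction on the type.* Let $M_t$ be the total weight of the occupied buckets of type $t$. Fix $t$ and $a$, and consider the occupied buckets $B=B_f$ of type $t$ for which $a$ is useful. They have distinct values $f(a)$, so their sets $\Lambda_{B,a}$ are disjoint. By the definition of a useful point, these sets consist of empty buckets and of occupied buckets of type less than $t$. Their total weight is therefore at most $W+M_1+\dots+M_{t-1}$.

Sum (7) over the occupied buckets of type $t$, and use (5) and $|\mathcal A|\le2r^2D$:

$$M_t\le(r^3+1)\Delta+2r^4\,(W+M_1+\dots+M_{t-1}).$$

Put $P_t=2\Delta+M_1+\dots+M_t$. Then $P_t\le(1+r^3+2r^4)P_{t-1}\le r^5P_{t-1}$. Hence, for large $r$,

$$w(V)\le P_T\le2r^{5r^2}\Delta\le K\Delta .\qquad∎$$

Note that $K$ does not depend on $p$, and that a block fails with probability far below $1/K$. These two facts make the remaining step cheap.

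### 3.3. Joining the blocks

Take $N_b$ disjoint copies of the block, each with its own rows. For $j\ge1$ let $u_j=2^jK$. Partition the blocks into consecutive *groups of level* $j$, each containing $u_j^5$ blocks, except that the last group may be shorter. A group of level $j+1$ is then a union of at most $32$ groups of level $j$.

Fix $J\ge1$ with $u_J^5\le32N_b$. For each $j\le J$ and each group of level $j$, append the rows of Lemma 4 on the coordinates of that group, with $Q=8u_j^2$. Call the resulting matrix $\mathbf H_J$.

Level $j$ has at most $33N_b/u_j^5$ groups. Each has at most $u_j^5k_0/p$ coordinates and receives $O(u_j^4(L+\log u_j))$ rows. So the number of appended rows is

$$O\Big(N_b\sum_{j\ge1}\frac{L+\log u_j}{u_j}\Big)=O(N_bL/K).$$

Together with (4), this shows that the number of rows of $\mathbf H_J$ is at most

$$\big(1+6/r+O(r^{-2})\big)N_bk_0L.\tag{8}$$

For the analysis only, we pass errors upward through the levels. A good block passes nothing, and any other block passes all its errors. A group of level $j$ receives what its members at the level below have passed. It *absorbs* these errors if there are at most $u_j$ of them, and otherwise passes all of them on.

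**Lemma 7.** *Let $U$ be the set of errors passed on by the groups of level $J$.*

*(a) Every $\mathbf w\in\mathcal K(\mathbf H_J)$ satisfies*

$$w(\overline{\mathcal S})-w(\mathcal S)\ge\frac3{4K}\|\mathbf w\|_1-2w(U).$$

*(b) The number $X$ of errors passed on by any one group satisfies $\mathbb E\,e^{X/(2k_0)}\le2$.*

*Proof:* (a) By Lemma 6, a good block $V$ contributes at least $w(V)/K$ to the left side. Any other block contributes $w(V)-2w(V\cap\mathcal S)$, and each of its errors is either absorbed or lies in $U$.

By Lemma 4, the errors absorbed by a group $G$ of level $j$ have weight at most $u_j\cdot w(G)/(8u_j^2)$. All absorbed errors together therefore have weight at most

$$\sum_{j\ge1}\frac{\|\mathbf w\|_1}{8u_j}=\frac{\|\mathbf w\|_1}{8K}.$$

Summing over the blocks proves (a).

(b) Let $\mu_j=(1+2^{-j})/(2k_0)$ for $j\ge0$. Suppose a block contains $Z$ errors and passes $X_0$ of them. Since $Z$ is binomial with mean $k_0\ge2$, we have $\mathbb Ee^{2Z/k_0}\le e^4$. Lemma 5 and the Cauchy–Schwarz inequality give

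$$\mathbb Ee^{\mu_0X_0}\le1+e^2K^{-10}.$$

Suppose a group of level $j$ receives $Y_j$ errors and passes on $X_j$. We show by induction that $\mathbb Ee^{\mu_jX_j}\le2$. By independence, $\mathbb Ee^{\mu_{j-1}Y_j}\le2^{32}$. For $j=1$ this holds because the group has at most $32K^5$ blocks, and for $j>1$ it follows from the induction hypothesis. Either $X_j=0$ or $X_j=Y_j>u_j$. Hence

$$\mathbb Ee^{\mu_jX_j}\le1+e^{-(\mu_{j-1}-\mu_j)u_j}\,\mathbb Ee^{\mu_{j-1}Y_j}\le1+2^{32}e^{-K/(2k_0)}\le2 .$$

Since $\mu_j\ge1/(2k_0)$, this proves (b). ∎

**Proof of Theorem 1:** Take $p=k/n$ and $N_b=\lceil k/k_0\rceil$. Since $k\ge2^{r^4}$, we have $N_b>u_1^5$. Let $J$ be the least level with $u_J^5\ge N_b$. Then $u_J^5\le32N_b$, and level $J$ has a single group.

The matrix $\mathbf H_J$ has between $n$ and $2n$ columns. By (8) and $N_bk_0\le k+4r^{12}$, it has at most $(1+7/r)kL$ rows. Every step of its construction takes time polynomial in $n$.

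If $U$ is nonempty, then $|U|>u_J\ge(k/k_0)^{1/5}$. By Lemma 7(b) and Markov's inequality,

$$\mathbb P(U\ne\emptyset)\le2\exp\Big(-\frac{k^{1/5}}{2k_0^{6/5}}\Big)\le\frac12\exp(-k^{1/6}).$$

Suppose $U$ is empty, and let $\mathbf w\in\mathcal K(\mathbf H_J)$ be nonzero. Lemma 7(a) first gives $w(\mathcal S)<\|\mathbf w\|_1/2$, and then $w(\overline{\mathcal S})-w(\mathcal S)>w(\mathcal S)/K$. This is $\mathrm{FCP}(\mathcal S,1+1/K)$.

Let $\mathbf H$ consist of the first $n$ columns of $\mathbf H_J$. A vector in $\mathcal K(\mathbf H)$, extended by zeros, lies in $\mathcal K(\mathbf H_J)$. So $\mathbf H$ inherits the property for $\mathcal S\cap\{1,\dots,n\}$.

It remains to pass to supports of size exactly $k$. Failure of the property is preserved when the support grows. A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$. The failure probability for a uniform set of size $k$ is therefore at most twice the bound above. ∎

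### 3.4. Bounded weights

For Theorem 2 we stop at a constant level and finish with an expander. Call a matrix with column weight $d$ an *$(N,\gamma)$-expander* if every set $X$ of at most $N$ columns meets at least $(1-\gamma)d|X|$ rows.

We use the following result of Capalbo *et al.* [23]. For all $\gamma,\eta>0$ there are $d$ and $\alpha>0$ such that, for all large $n$, an $(\alpha n,\gamma)$-expander with $n$ columns, column weight $d$ and at most $\eta n$ rows can be constructed in deterministic polynomial time. Splitting heavy rows preserves expansion. At the cost of doubling the bound on the number of rows, we may therefore assume that all row weights are at most $\lceil d/\eta\rceil$.

The next lemma is the nullspace argument of Berinde *et al.* [24], applied to the cone.

**Lemma 8.** *Let $N$ be a positive integer and $\gamma\le1/4$. If $\mathbf w$ lies in the fundamental cone of a $(2N,\gamma)$-expander and $|U|\le N$, then $w(U)\le4\gamma\|\mathbf w\|_1$.*

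*Proof:* Sort the coordinates by decreasing weight and cut them into consecutive sets $U_0,U_1,\dots$ of size $N$, the last possibly smaller. It suffices to bound $w(U_0)$. For every row meeting $U_0$, take (1) at its first coordinate, and add these inequalities.

For $l\le|U_0|$, at least $(1-\gamma)dl$ rows have their first coordinate among the first $l$. By summation by parts, the left sides add up to at least $(1-\gamma)d\,w(U_0)$. Consequently $U_0$ contributes at most $\gamma d\,w(U_0)$ to the right sides.

For $j\ge1$, expansion of $U_0\cup U_j$ shows that $U_j$ has at most $2\gamma dN$ incidences with these rows. Each has weight at most $w(U_{j-1})/N$. Altogether, $(1-2\gamma)w(U_0)\le2\gamma\|\mathbf w\|_1$. ∎

**Proof of Theorem 2:** Take $r=\lfloor L^{1/12}\rfloor$. By deleting columns as above, we may assume that $n$ is a multiple of the block length. Take an $(\alpha n,\gamma)$-expander with $\gamma=1/(32K)$, bounded weights and at most $pn$ rows. Put $N=\lfloor\alpha n/2\rfloor$.

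Choose a constant $J$, depending only on $p$, such that for large $n$ the number $g$ of groups of level $J$ is at most $N/(4k_0)$. Let $\mathbf H$ consist of the rows of $\mathbf H_J$ and those of the expander. Its weights are bounded in terms of $p$. By (8), it has at most $(1+7/r)pnL\le(1+7/r)h(p)n$ rows.

The groups of level $J$ are independent, so Lemma 7(b) gives

$$\mathbb P(|U|>N)\le2^ge^{-N/(2k_0)}\le e^{-N/(4k_0)} .$$

If $|U|\le N$, Lemmas 7(a) and 8 give $w(\overline{\mathcal S})-w(\mathcal S)\ge\|\mathbf w\|_1/(2K)$ on $\mathcal K(\mathbf H)$. By Lemma 1, LP decoding then succeeds. ∎

## 4. CONVERSE

The following bounds show in what sense Theorem 1 is sharp. Part (a) is the classical counting bound. Part (c) combines a pseudo-codeword from [8] with Gallager's entropy argument [25].

**Theorem 3.** *Let $\mathbf H$ be an $m\times n$ zero-one matrix, and let $\mathcal S$ be a uniformly random set of size $k$.*

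*(a) If $\mathrm{FCP}(\mathcal S,1)$ holds with probability at least $1/2$, then $m\ge\log_2\binom nk-1$.*

*(b) Let $C\ge1$ and $k'=\lfloor(C+1)k/2\rfloor\le n$. If $\mathrm{FCP}(\mathcal S,C)$ fails with probability at most $1/(2k')$, then $m\ge\log_2\binom n{k'}-1$.*

*(c) Let $k\to\infty$ and $k=o(n)$. If all rows of $\mathbf H$ have the same weight and $\mathrm{FCP}(\mathcal S,1)$ holds with probability $1-o(1)$, then $m\ge1.01\log_2\binom nk$ for large $n$.*

*Proof:* (a) Suppose two distinct sets $\mathcal S,\mathcal S'$ of size $k$ have the same syndrome over $\mathbb F_2$. The indicator $\mathbf w$ of their symmetric difference is a codeword, so it lies in $\mathcal K(\mathbf H)$. It satisfies $w(\mathcal S)=w(\overline{\mathcal S})$, which violates the property. The sets with the property thus have distinct syndromes, and $2^m\ge\frac12\binom nk$.

(b) Arrange a uniformly random set $E$ of size $k'$ in a random cyclic order. Each of its $k'$ arcs of length $k$ is a uniform set of size $k$. With probability at least $1/2$, every arc $\mathcal S$ satisfies $(C+1)w(\mathcal S)<\|\mathbf w\|_1$ for all nonzero $\mathbf w\in\mathcal K(\mathbf H)$. Averaging over the arcs gives

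$$2w(E)\le\frac{(C+1)k}{k'}\,w(E)<\|\mathbf w\|_1 .$$

This is $\mathrm{FCP}(E,1)$, and (a) applies.

(c) Let $d_r$ be the row weight. If $d_r\ge2$, the vector equal to $1$ on $\mathcal S$ and to $1/(d_r-1)$ elsewhere satisfies (1). So in all cases the property forces $d_r<n/k$.

The number of errors in a row is then within $o(1)$, in total variation, of a Poisson variable of mean at most one. It is odd with probability at most $(1-e^{-2})/2+o(1)$. For large $n$, each syndrome bit therefore has entropy at most $0.987$.

As in (a), all but a vanishing fraction of the supports have distinct syndromes. The syndrome thus has entropy at least $(1-o(1))\log_2\binom nk$. Subadditivity of entropy completes the proof. ∎
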